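# Spectral Accuracy of Physics-Informed Adaptation after Lightweight Training

Claude

*Autonomous unpublished manuscript*

**Abstract.** A neural physics solver can be adapted to a new partial differential equation (PDE) by freezing its hidden layers and fitting its last layer to the equation in closed form. The existing guarantee for this procedure bounds how far training can move the residual from an unknown initial value, with a constant that deteriorates with the conditioning of the features. We replace it by a convergence theorem. Consider a Gaussian-initialized tanh network of any fixed depth and width $p$, whose hidden layers take $K$ stable gradient steps. Under smoothness and regularity conditions on the training run, a head with ridge parameter $\lambda$ solves every linear problem in $d$ variables that has an analytic solution, with residual of order $\exp(-c\min\{p^{1/d},\log(1/\lambda)\}/(1+K))$. No conditioning hypothesis is needed, and the new problem may be unrelated to the training data. Lower bounds show that the dependence on $p$, $\lambda$ and $K$ cannot be improved in general. For fully connected networks trained on arbitrary bounded data, we verify all the conditions at the cost of replacing $1+K$ by a power of $K+\log p$.

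## 1 Introduction

A pre-trained physics solver is most valuable on problems that it has not seen. An inexpensive way to reach such problems is to keep the hidden layers and recompute the last layer from the governing equations by least squares [1–3]. The NOVA framework of Wei et al. [1] combines this step with *lightweight training*, in which the hidden parameters $\omega$ receive only a few gradient updates. Its main theorem [1, Supplementary Section 9] bounds the residual on a task $\mathcal T$ by

$$E_{\mathrm{phys},\mathcal T}(\omega^{(K)})\le E_{\mathrm{phys},\mathcal T}(\omega^{(0)})+C_{\rm cond}\,\beta G\sqrt K\Big(\sum_{k<K}\|\omega^{(k+1)}-\omega^{(k)}\|^2\Big)^{1/2},\tag{1}$$

where $\beta$ and $G$ are Lipschitz constants. This inequality does not show that the residual is small. Its first term is not estimated, and $C_{\rm cond}$ diverges as the ridge parameter and the least singular value of the physics matrix tend to zero. High accuracy requires exactly this regime, since singular values of tanh feature matrices decay exponentially [4].

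Two lines of theory bear on the question. The first concerns *untrained* features with one hidden layer. Ming and Yu [4] obtain the rate $\exp(-c(p/\log p)^{1/d})$ for random Fourier features and analytic targets. Chen, Luo and Peng [5] obtain this rate on the kernel spaces of analytic activations, using leverage-score sampling. Optimal Sobolev rates are given in [6, 7], following constructions with prescribed weights [8]. These arguments need independent or well-spread neurons, and training provides neither. The second line concerns *trained* features. A few gradient steps learn useful directions in shallow networks when the tasks share a low-dimensional structure [9–11], but tasks without that structure are not covered. At infinite width, training preserves the diversity of deep features in a qualitative sense [12, 13].

We know of no convergence rate for the refitted head of a finite, deep, trained network that holds on arbitrary new tasks. This work supplies one. The idea is to compare the *distributions* of the initial and trained weights, in place of the weights themselves. We show that weights with poor features have Gaussian probability at most $e^{-tp}$, where $t$ can be made large at a proportional cost in the exponent of accuracy. Gradient descent inflates probabilities by only $e^{O(Kp)}$, although a deep network has order $p^2$ parameters. Taking $t$ proportional to $1+K$ gives the theorem.

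Several tools are borrowed. Treating gradient descent as a change of variables follows Lee et al. [14] and, quantitatively, Clerico et al. [15]. Our union bound is a sample compression argument [16] built on barycentric spanners [17], and our small-value estimate rests on Cartan's theorem [18].

## 2 Results

Let the space-time domain lie in $Q=[-1,1]^d$. A task $\mathcal T$ is a linear problem

$$\mathcal A_{\mathcal T}u=\mathbf b_{\mathcal T},\tag{2}$$

where $\mathcal A_{\mathcal T}$ is a bounded map from $C^s(Q)$ to a Hilbert space. It stacks the weighted PDE, boundary and initial operators, either at collocation points or in $L^2$. We write $\beta_{\mathcal T}=\max\{1,\|\mathcal A_{\mathcal T}\|\}$. For step size $\eta$, smoothness constant $L$ and ridge parameter $\lambda\in[0,1]$, put

$$\tau=-K\log(1-\eta L),\qquad N=\min\{p^{1/d},\log(1/\lambda)\}.$$

Thus $\tau\le K$ when $\eta L\le 1/2$. Section 4 defines the model, and the Supplementary Information gives precise statements and proofs.

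### 2.1 Trained deep features are spectrally accurate on unseen tasks

Outside an event of probability $e^{-p}$, a training run that meets Assumption 1 satisfies

$$E_{\mathrm{phys},\mathcal T}(\omega^{(K)})\le C\beta_{\mathcal T}\,\|u_{\mathcal T}\|_{Q_\rho}\exp\Big(-\frac{N}{C(1+\tau)}\Big)\tag{3}$$

for all tasks whose solution $u_{\mathcal T}$ is bounded and holomorphic on a complex neighborhood $Q_\rho$ of $Q$ (Theorem 2 and Corollary 1). The same event serves all coefficients, geometries, source terms and collocation sets. The constant involves no singular value, and $\lambda=0$ is allowed. A solution with only $s+\sigma$ derivatives gives the rate $((1+\tau)/N)^{\sigma}$.

For fully connected networks trained on bounded data, Assumption 1 can be removed. With a sufficiently small step size independent of $p$, Eq. (3) then holds with any prescribed probability below one, with $C$ and $C(1+\tau)$ replaced by a power of $K+\log p$ (Corollary 2).

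### 2.2 Adaptation contracts the error left by pre-training

Theorem 2 allows arbitrary comparison functions. Let $\hat u_0$ be the adapted solution computed from the initial features, and let $\hat u_K$ be the output of the trained network with any head $\theta_0$. Whenever the norms below are finite,

$$E_{\mathrm{phys},\mathcal T}(\omega^{(K)})\le E_{\mathrm{phys},\mathcal T}(\omega^{(0)})+C\beta_{\mathcal T}\,e^{-N/(C(1+\tau))}\|\hat u_0\|_{Q_\rho},$$

$$E_{\mathrm{phys},\mathcal T}(\omega^{(K)})\le\sqrt\lambda\,\|\theta_0\|+C\beta_{\mathcal T}\,e^{-N/(C(1+\tau))}\|u_{\mathcal T}-\hat u_K\|_{Q_\rho}.$$

The first bound has the form of Eq. (1), with an exponentially small factor in place of the path length. The second shows that accuracy gained in pre-training multiplies the gain from adaptation.

### 2.3 The dependence on width, ridge and training time is optimal

For a stable PDE, no choice of $p$ features improves on $\exp(-Cp^{1/d})$ over analytic solutions. For $\tau\ge4\log p$, there are also training runs meeting Assumption 1 whose worst residual is at least $C^{-1}\exp(-CN/\tau)$, for every $\lambda$ (Theorem 3). The exponent in Eq. (3) is therefore sharp up to a constant for $\tau\ge4\log p$, and for bounded $\tau$ when $\lambda=0$.

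## 3 Discussion

These results give a reason for keeping training light. Wei et al. argue that most of the benefit of training arrives early. We prove that short training preserves spectral accuracy on all tasks, while long training can destroy it. We do not claim that training lowers the residual of every task, and Theorem 3 shows that this would be false.

Eq. (1) applies to any Lipschitz feature map, whereas we use tanh units, Gaussian initialization and Assumption 1. Some further hypothesis is unavoidable. The step $\eta=1/L$ is allowed in [1], and one such step on a quadratic penalty for the first-layer weights makes every feature of a fully connected network constant.

Several cases remain open. The range $1\ll\tau\ll\log p$ has no matching lower bound, and our constants grow quickly with depth. For deep networks we verify Assumption 1 only when the total displacement of the weights is at most a small power of $p$. The analysis does not cover Adam, pooling or autoregressive inputs, which appear in the experiments of [1]. For nonlinear PDEs, Theorem 2 applies to each lagged-coefficient solve, but it does not address convergence of the outer iteration.

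## 4 Methods

### 4.1 Network

There are $H$ hidden layers of width $p$:

$$h_l=W_l\begin{pmatrix}\psi_l\\1\end{pmatrix},\qquad\phi_l=p^{-1/2}\tanh h_l,\qquad l=1,\dots,H.\tag{4}$$

The input $\psi_l$ is any smooth vector function of $x\in Q$ and $W_1,\dots,W_{l-1}$. We require only that $\psi_1$ contains $x$ among its entries and that $\psi_l$ contains $\phi_{l-1}$ for $l>1$. The *fully connected* network has $\psi_1=x$ and $\psi_l=\phi_{l-1}$. Further entries can represent skip connections, the shifted channels of a stride-one convolution, or input fields fixed in advance. We write $\omega=(W_1,\dots,W_H)$ and $\phi=\phi_H$.

### 4.2 Lightweight training

The entries of $\omega^{(0)}$ are independent standard Gaussians, and

$$\omega^{(k+1)}=\omega^{(k)}-\eta\nabla\mathcal L(\omega^{(k)}),\qquad 0\le k<K.$$

The objective $\mathcal L$ may be a data loss or a physics loss, and is fixed independently of $\omega^{(0)}$. As in [1], only the hidden layers are trained.

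### 4.3 Physics-informed adaptation

The head $\theta^*$ minimizes

$$\|\mathcal A_{\mathcal T}(\theta\cdot\phi)-\mathbf b_{\mathcal T}\|^2+\lambda\|\theta\|^2\tag{5}$$

over $\theta\in\mathbb R^p$, and $E_{\mathrm{phys},\mathcal T}(\omega)=\|\mathcal A_{\mathcal T}(\theta^*\cdot\phi)-\mathbf b_{\mathcal T}\|$. A convolutional head contains this head as its central tap, so our upper bounds hold for it too.

## Supplementary Information: Theoretical analysis of adaptation after training

**Notation.** The symbol $\|\cdot\|$ denotes the Euclidean norm of vectors, including $\omega$, and the operator norm of matrices. The nuclear norm is $\|\cdot\|_*$. The space $L^2$ refers to the uniform probability measure on $Q$. Let

$$Q_r=\{z\in\mathbb C^d:\operatorname{dist}(z_i,[-1,1])<r\text{ for all }i\},$$

and let $\mathcal H_r$ be the bounded holomorphic functions on $Q_r$, with supremum norm $\|\cdot\|_{Q_r}$. Such a function is *real* if it is real on $Q$.

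Fix $B\ge1$ and $0<\rho\le1$. A neuron is *regular* if its pre-activation $h$ extends to $Q_\rho$ with $\|h\|_{Q_\rho}\le B$. The parameter $\omega$ is *regular* if at least half of the neurons in each layer are regular.

The letter $c$ denotes positive constants depending only on $d,H,s$ and any parameters named explicitly. The letter $C$ denotes quantities between $1$ and $(e^B/\rho)^c$. Both may change from line to line. Set

$$r_1=\rho/(20B),\qquad r_{l+1}=r_l^2/1024.$$

In (F2) and Lemmas 4 and 5, $(r,r')=(r_l,r_{l+1})$ for some $l\le H$, so $1/r'\le C$.

We use four standard facts.

**(F1)** If $h$ is real and $\|h\|_{Q_\rho}\le B$, Cauchy's estimate gives $|\operatorname{Im}h|\le1/10$ on $Q_{\rho/(20B)}$. On the strip $|\operatorname{Im}a|\le1/5$, we have $|\tanh a|\le1$ and $|\tanh'a|\le2$.

**(F2)** Let $\Pi_m$ truncate the Chebyshev series at total degree $m$. If $\|f\|_{Q_{r/4}}\le1$, then

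$$\|f-\Pi_mf\|_{Q_{2r'}}\le\varepsilon_m:=(128/r)^de^{-rm/32},$$

and the monomial coefficients of $\Pi_mf$ have absolute sum at most $c^{m+1}$. Indeed, $Q_{r/4}$ contains the Bernstein polyellipse with parameter $e^{r/8}$, so the Chebyshev coefficients are at most $2^de^{-r|\alpha|/8}$. The set $Q_{2r'}$ lies in the polyellipse with parameter $e^{r/16}$, where $|T_\alpha|\le e^{r|\alpha|/16}$.

**(F3)** A polynomial $P$ of degree at most $m\ge1$ in each variable satisfies $\|P\|_{Q_1}\le e^{c_0m}\|P\|_{L^2}$, with $c_0=c_0(d)$.

**(F4)** The singular values of a standard Gaussian $a\times b$ matrix, $a\le b$, lie within $\sqrt a+v$ of $\sqrt b$ with probability at least $1-2e^{-v^2/2}$ [19].

By the theorems of Montel and Vitali, regularity of a neuron is a closed condition, and its extension depends continuously on the weights, locally uniformly, on that closed set. This makes the events below measurable.

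**Assumption 1 (Stable steps, bounded compression, regular run).** Fix an open set $\mathcal W$ and constants $L>0$, $\nu\ge1$.

- **A1.** The objective is $C^2$ on $\mathcal W$, and $\|\nabla\mathcal L(\omega)-\nabla\mathcal L(\omega')\|\le L\|\omega-\omega'\|$ for $\omega,\omega'\in\mathcal W$. The step satisfies $0<\eta<1/L$.
- **A2.** On $\mathcal W$, each of $\|\nabla^2\mathcal L\|_*$, $|\langle\omega,\nabla\mathcal L\rangle|$ and $\|\nabla\mathcal L\|^2/L$ is at most $\nu Lp$.
- **A3.** The iterates $\omega^{(0)},\dots,\omega^{(K-1)}$ lie in $\mathcal W$, and $\omega^{(K)}$ is regular.

Condition A3 is an event. It does not require the weights to stay near their initial values. For example, in a fully connected network with $H=1$, every $\omega$ with $\|\omega\|\le a\sqrt p$, $a\ge1$, is regular with $\rho=1$ and $B=4a\sqrt d$. Lemma 2 shows that A2 follows from the structure of the usual losses.

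**Lemma 1 (Probability inflation under gradient descent).** Under A1–A2, every Borel set $X$ satisfies

$$\mathbb P\big(\omega^{(0)},\dots,\omega^{(K-1)}\in\mathcal W,\ \omega^{(K)}\in X\big)\le e^{3\nu\tau p}\,\mathbb P(\omega^{(0)}\in X).$$

*Proof.* Let $\mathcal G(\omega)=\omega-\eta\nabla\mathcal L(\omega)$ and $\tau_1=-\log(1-\eta L)\ge\eta L$. By A1, $\mathcal G$ is injective on $\mathcal W$. Convexity gives $-\log(1-\eta a)\le\tau_1|a|/L$ for $|a|\le L$. Hence A2 yields

$$-\log\det D\mathcal G\le\nu\tau_1p,\qquad\tfrac12\big(\|\mathcal G(\omega)\|^2-\|\omega\|^2\big)\le\tfrac32\nu\tau_1p.$$

By a change of variables, the Gaussian measure of $\mathcal W\cap\mathcal G^{-1}(X)$ is at most $e^{3\nu\tau_1p}$ times that of $X$. Apply this $K$ times. ∎

**Lemma 2 (Sample-average losses satisfy A2).** Let $\mathcal L$ be an average of $C^2$ functions $\ell_i$. Suppose each $\ell_i$ uses $W_l$ only through at most $\chi$ products $W_lv$, where the vectors $v$ are determined by the products in earlier layers. Suppose that on $\mathcal W$

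$$\operatorname{avg}_i\|\nabla^2\ell_i\|\le L,\qquad\operatorname{avg}_i\|\nabla\ell_i\|\le L\sqrt p,\qquad\|W_l\|\le a\sqrt p,$$

with $a\ge1$. Then A2 holds with $\nu=2\chi Ha$.

For a fully connected network, $\chi=1$ for a data loss and $\chi=\binom{d+s}{s}$ for a physics loss of order $s$.

*Proof.* Fix $i$ and $\omega$. Consider the perturbations $\Delta$ with $\Delta_lv=0$ for every vector $v$ multiplied by $W_l$. They form a subspace of codimension at most $\chi Hp$. By induction over layers they change none of the products, so they leave $\ell_i$ unchanged.

The Hessian form therefore vanishes on this subspace. It has at most $\chi Hp$ eigenvalues of each sign, and $\|\nabla^2\ell_i\|_*\le2\chi Hp\|\nabla^2\ell_i\|$. The gradient is orthogonal to the subspace, so each block $\nabla_{W_l}\ell_i$ has rank at most $\chi$. Thus

$$|\langle\omega,\nabla\ell_i\rangle|\le\sum_l\|W_l\|\,\|\nabla_{W_l}\ell_i\|_*\le a\sqrt{p\chi H}\,\|\nabla\ell_i\|.$$

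Averaging gives the first two bounds in A2. The third is immediate. ∎

**Lemma 3 (Small values of holomorphic functions).** Let $\kappa=1/(400(d+1))$. Suppose $F$ is holomorphic near the closed ball of radius $20\kappa$ in $\mathbb C^{d+1}$, with $|F|\le1$ on that ball. Suppose $|F(z_0)|\ge e^{-n}$ for some $\|z_0\|\le\kappa$. Then, for $t\ge1$,

$$\operatorname{Leb}\{x\in\mathbb R^{d+1}:\|x\|\le\kappa,\ |F(x)|<e^{-49nt}\}\le ce^{-t}.$$

*Proof.* We use Cartan's estimate [18, Ch. I, Theorem 11] in the following form. If $f$ is holomorphic with $|f|\le1$ on $|\zeta|\le6R$, and $|f(0)|\ge e^{-n}$, then $|f|\ge e^{-7nt}$ on $|\zeta|\le R$ outside discs whose radii sum to at most $Re^{-t}$.

Apply it to $f(\zeta)=F(z_0+\zeta\operatorname{Im}z_0)$ with $R=2$ and $t=1$. The discs cannot cover the segment $-i+[-1,1]$. So there is a real $x_0$ with $\|x_0\|\le2\kappa$ and $|F(x_0)|\ge e^{-7n}$.

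Now apply it to $F(x_0+\zeta v)$ with $R=3\kappa$, for each real unit vector $v$. The exceptional real $\zeta$ have measure at most $6\kappa e^{-t}$. Integrate in polar coordinates about $x_0$. ∎

The next two lemmas concern one layer with a fixed input $\psi$. We say that $\psi$ *carries the coordinates at cost $M\ge1$* if there is a real matrix $V$, with $d$ columns of norm at most $M$, such that $g=V^\top\psi$ satisfies

$$\|g_i-z_i\|_{Q_r}\le r',\qquad i=1,\dots,d.\tag{6}$$

A linear functional $y$ on $\mathcal H_{r'}$ is *$n$-visible* if $\|y\|\le1$ and $|y(u)|\ge e^{-n}$ for some $u$ with $\|u\|_{Q_r}\le1$.

**Lemma 4 (A random neuron detects a visible functional).** Suppose $\psi$ carries the coordinates at cost $M$. Let $h=w\cdot\psi+b$ with $(w,b)$ standard Gaussian. For $n,t\ge1$ and every $n$-visible $y$,

$$\mathbb P\big(h\text{ is regular and }|y(\tanh h)|\le e^{-Cn(t+\log M)}\big)\le e^{-24t}.$$

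*Proof.* **Step 1: $y$ detects a monomial in $g$.** For $\zeta\in Q_{r/4}$, the map $z\mapsto\zeta+z-g(z)$ sends the convex set $\overline{Q_{r/2}}$ into itself. By Eq. (6) and Cauchy's estimate, its Lipschitz constant in the maximum norm is at most $2r'/r<1/2$. Its fixed point $g^{-1}(\zeta)$ is a uniform limit of holomorphic iterates, hence holomorphic in $\zeta$. For $z\in Q_{r'}$, we have $g(z)\in Q_{2r'}$ and $g^{-1}(g(z))=z$.

Let $u$ witness the visibility of $y$, and put $P=\Pi_m(u\circ g^{-1})$. By (F2), $\|u-P\circ g\|_{Q_{r'}}\le e^{-n}/2$ for some $m\le Cn$. The coefficient bound in (F2) then gives a multi-index $\alpha$ with

$$|\alpha|\le Cn,\qquad|y(g^\alpha)|\ge e^{-Cn}.\tag{7}$$

**Step 2: $y$ detects a neuron near any regular neuron.** Fix a regular pre-activation $h_0$ and define

$$F(\xi,b)=y\big(\tanh(h_0+\xi\cdot g+b)\big).$$

On the complex ball of radius $20\kappa$ we have $|\xi\cdot g+b|\le1/10$, since $|g_i|\le2$. By (F1), $F$ is holomorphic near this ball and $|F|\le1$ on it. Let $\mu$ be the maximum of $|F|$ on the ball of radius $\kappa$. We claim that $\mu\ge e^{-Cn}$.

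Put $\kappa_1=\kappa/(d+2)$. For $\max_i|\xi_i|\le\kappa_1$, write $a=h_0+\xi\cdot g$ and $S=\tanh a$. Since

$$1-|S|^2=\cos(2\operatorname{Im}a)/|\cosh a|^2,$$

we have $|S|\le1-\delta$ on $Q_{r'}$, where $\delta=e^{-2B-3}$. The addition formula gives

$$\tanh(a+\operatorname{artanh}\gamma)=\frac{S+\gamma}{1+S\gamma}=S+\sum_{j\ge0}(-1)^j(1-S^2)S^j\gamma^{j+1}.$$

Cauchy's estimate on $|\gamma|=\kappa_1$ therefore yields

$$|y((1-S^2)S^j)|\le\mu\kappa_1^{-j-1}.\tag{8}$$

Expand $(\operatorname{artanh}\zeta)^{|\alpha|}/(1-\zeta^2)=\sum_ja_j\zeta^j$. Cauchy's estimate on $|\zeta|=1-\delta/2$ gives $|a_j|\le e^{Cn}(1-\delta/2)^{-j}$. As $|\operatorname{Im}a|<\pi/4$, we have $a=\operatorname{artanh}S$, and so

$$a^{|\alpha|}=\sum_ja_j(1-S^2)S^j.$$

Use Eq. (8) for $j<j_0$ and $|S|\le1-\delta$ for $j\ge j_0$. This gives

$$|y(a^{|\alpha|})|\le e^{Cn}\big(\mu(2/\kappa_1)^{j_0}+e^{-\delta j_0/2}\big).$$

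The coefficient of $\xi^\alpha$ in the polynomial $\xi\mapsto y(a^{|\alpha|})$ is $y(g^\alpha)$ times a multinomial coefficient. By Cauchy's estimate in $\xi$, the same bound holds for $|y(g^\alpha)|$ with a larger $C$. Choose $j_0\le Cn$ so that the second term contributes at most half of the lower bound in Eq. (7). The claim follows.

**Step 3: integration.** By Eq. (6),

$$\max_Q|\xi\cdot g+b|\ge\tfrac12(\|\xi\|_1+|b|)\qquad\text{for real }(\xi,b).\tag{9}$$

In particular, $V$ has full rank. Write $w=V\xi+w_\perp$ with $V^\top w_\perp=0$. The pair $(\xi,b)$ is independent of $w_\perp$, and its density is at most $\det(V^\top V)^{1/2}\le M^d$.

Condition on $w_\perp$. By Eq. (9), the pairs $(\xi,b)$ that give a regular neuron form a set of diameter at most $4B$. Cover this set by at most $C$ balls of radius $\kappa$ centered in it. Step 2 and Lemma 3 apply on each ball. For $t'\ge1$ they give

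$$\mathbb P\big(h\text{ regular},\ |y(\tanh h)|\le e^{-Cnt'}\big)\le CM^de^{-t'}.$$

Take $t'=24t+\log(CM^d)$. ∎

**Lemma 5 (Large deviations for one layer).** Suppose $\psi$ carries the coordinates at cost $M$. Let $n,t\ge1$ and $\Lambda=Cn(t+\log M)$ for a suitable $C$, and assume $\Lambda^d\le p$. Draw $p$ independent Gaussian neurons $h_1,\dots,h_p$. Outside an event of probability $e^{-tp}$, the following holds. If at least $p/2$ neurons are regular, then every real $u\in\mathcal H_r$ admits $\theta\in\mathbb R^p$, supported on regular neurons, with

$$\|\theta\|\le e^\Lambda\|u\|_{Q_r},\qquad\Big\|u-p^{-1/2}\sum_j\theta_j\tanh h_j\Big\|_{Q_{r'}}\le e^{-n}\|u\|_{Q_r}.$$

*Proof.* Let $\varepsilon_*$ be the threshold in Lemma 4. Let $m$ be the least integer with $3(m+1)^d\varepsilon_m\le\varepsilon_*$, so that $m\le Cn(t+\log M)$. Put $D=(m+1)^d$ and $\varepsilon=\varepsilon_m$. Choose the constant in $\Lambda$ so that $\Lambda\ge8(m+1)$ and $e^\Lambda\ge2/\varepsilon$. Then $D\le p/8$. Write $f_j=\tanh h_j$.

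Suppose that half of the neurons are regular and the conclusion fails for some $u$ with $\|u\|_{Q_r}=1$. It then fails for complex $\theta$ too, since averaging a function $f$ with $\overline{f(\bar z)}$ does not increase its norm. The Hahn–Banach theorem gives a functional $y$ of norm one on $\mathcal H_{r'}$ with

$$\operatorname{Re}y(u)-\frac2\varepsilon\Big(\frac1p\sum_{j\text{ regular}}|y(f_j)|^2\Big)^{1/2}>e^{-n}.$$

Thus $y$ is $n$-visible. Since $|y(u)|\le1$, fewer than $p/4$ regular neurons have $|y(f_j)|>\varepsilon$. So $|y(f_j)|\le\varepsilon$ on a set $J$ of at least $p/4$ regular neurons.

The polynomials $\Pi_mf_j$, $j\in J$, span a space of dimension at most $D$. Choose among them a basis of maximal volume, indexed by $I\subset J$. By Cramer's rule, each of the polynomials has coefficients in $[-1,1]$ in this basis. Failure therefore implies that some pair $I\subset J$, with $|I|\le D$ and $|J\setminus I|\ge p/8$, has both of the following properties.

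1. The neurons in $I$ are regular, and some $n$-visible $y$ satisfies $|y(f_i)|\le\varepsilon$ for all $i\in I$.
2. Each neuron $j\in J\setminus I$ is regular, and $\Pi_mf_j$ is a combination of $(\Pi_mf_i)_{i\in I}$ with coefficients in $[-1,1]$.

Fix such a pair and condition on the neurons in $I$. These alone determine property 1. If it holds, fix any functional $y$ that witnesses it. Property 2, (F1) and (F2) then force

$$|y(f_j)|\le\varepsilon+2D\varepsilon\le\varepsilon_*\qquad(j\in J\setminus I).$$

The neurons in $J\setminus I$ are independent of each other and of this $y$. By Lemma 4, the conditional probability is at most $e^{-24tp/8}$. There are at most $3^p$ pairs, and $3^pe^{-3tp}\le e^{-tp}$. ∎

**Lemma 6 (Regularity of fully connected networks).** There is a constant $c$ such that, for $p\ge c$ and any fixed $0\le R\le p^{1/c}$, one can choose $B,\rho$ with $e^B/\rho\le(R+\log p)^c$ and the following property. With probability at least $1-c/p$, every $\omega$ with $\|\omega-\omega^{(0)}\|\le R$ is regular.

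*Proof.* Put $\bar R=R+\log p$ and $\varrho_l=(c_1\bar R)^{1-l}$, with $c_1$ a large constant. A superscript $0$ marks initial values. By (F4), we may assume $\|W_l^0\|\le3\sqrt p$ for all $l$.

We prove inductively that $\psi_l$ and $\psi_l^0$ are holomorphic on $Q_{\varrho_l}$, with pointwise bounds

$$\|\psi_l\|,\|\psi_l^0\|\le2\sqrt d,\qquad\|\psi_l-\psi_l^0\|\le cR/\sqrt p.$$

This is clear for $l=1$. At layer $l$ it implies $\|h_l-h_l^0\|\le cR$ on $Q_{\varrho_l}$.

Conditionally on the earlier initial layers, $\mathbb E|h^0_{l,j}(z)|^q\le(c\sqrt q)^q$ for $q\ge1$. The sub-mean-value inequality gives

$$\|f\|_{Q_{\varrho_l/2}}^q\le c\varrho_l^{-2d}\int_{Q_{\varrho_l}}|f|^q.\tag{10}$$

Markov's inequality with $q=v+2d\log(1/\varrho_l)$, $v\ge1$, now yields

$$\mathbb P\Big(\|h^0_{l,j}\|_{Q_{\varrho_l/2}}>c\sqrt{v+2d\log(1/\varrho_l)}\Big)\le e^{-v}.\tag{11}$$

Take $v=2\log p$. For large $p$ we have $c_1\bar R\le p$. So, outside probability $1/p$, all entries of $h_l^0$ and $h_l$ are at most $c\bar R$ on $Q_{\varrho_l/2}$, with $c$ independent of $c_1$. If $c_1\ge40c$, (F1) gives $\|\phi_l\|,\|\phi_l^0\|\le1$ and $\|\phi_l-\phi_l^0\|\le cR/\sqrt p$ on $Q_{\varrho_{l+1}}$. This completes the induction.

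Set $\rho=\varrho_H/2$. Apply Eq. (11) with $v=3$ and Hoeffding's inequality. Outside probability $c/p$, three quarters of the initial neurons in each layer have norm at most $B_0=c\sqrt{3+2d\log(1/\varrho_H)}$ on $Q_\rho$. By Eq. (10) with $q=2$ and the restriction on $R$,

$$\sum_j\|h_{l,j}-h^0_{l,j}\|_{Q_\rho}^2\le c\varrho_H^{-2d}R^2\le p/4.$$

Hence half of the neurons are regular with $B=B_0+1$. Finally, $e^B\le c/\rho$. ∎

**Theorem 1 (Approximation by trained features).** Assume A1–A2. There is $C_1\le(e^B/\rho)^c$ such that, outside an event of probability $e^{-p}$, A3 implies the following. For every integer $n$ with

$$0\le n\le\frac{p^{1/d}}{C_1(1+\nu\tau)}$$

and every real $u\in\mathcal H_\rho$, there is $\theta\in\mathbb R^p$ with

$$\|\theta\|\le e^{C_1(1+\nu\tau)n}\|u\|_{Q_\rho},\qquad\|u-\theta\cdot\phi(\cdot\,;\omega^{(K)})\|_{C^s(Q)}\le C_1e^{-n}\|u\|_{Q_\rho}.$$

*Proof.* For $n=0$, take $\theta=0$ and use Cauchy's estimate. We may thus assume that $n=1$ is in the stated range. Set $t=3\nu\tau+H+2$, and first let $\omega$ be standard Gaussian.

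The input $\psi_1$ carries the coordinates at cost $M_1=1$. Suppose that $\psi_l$ carries them at cost $M_l$ and radius $r_l$, where $l<H$. Condition on the earlier layers, and apply Lemma 5 with $n_l=\log(2/r_{l+2})$ to $u=z_1,\dots,z_d$. These functions have norm at most $2$. Outside probability $e^{-tp}$, if half of layer $l$ is regular, each $z_i$ is within $r_{l+2}$ on $Q_{r_{l+1}}$ of a combination of the entries of $\phi_l$. So $\psi_{l+1}$ carries the coordinates at radius $r_{l+1}$ and cost

$$M_{l+1}=2e^{\Lambda_l},\qquad\Lambda_l=Cn_l(t+\log M_l).$$

By induction, $\Lambda_l\le Ct$ and $\log M_H\le Ct$. In particular, the dependence on $t$ stays linear at every depth.

In the last layer, apply Lemma 5 for each admissible $n\ge1$, with $\Lambda\le Ctn$. There are at most $p$ such values. For large enough $C_1$, the condition $\Lambda^d\le p$ holds in every application. Cauchy's estimate converts the error on $Q_{r_{H+1}}$ into an error in $C^s(Q)$.

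Let $X$ be the set of regular parameters for which the conclusion fails. We have shown that its Gaussian measure is at most $(H-1+p)e^{-tp}$. By Lemma 1,

$$\mathbb P(\text{A3 holds and }\omega^{(K)}\in X)\le(H-1+p)e^{-(H+2)p}\le e^{-p}.\qquad∎$$

**Theorem 2 (Spectral bound for the physics residual).** Assume A1–A2, and put

$$C_*=6C_1,\qquad n_*=\frac{\min\{p^{1/d},\log(1/\lambda)\}}{C_*(1+\nu\tau)}.$$

Outside an event of probability $e^{-p}$, A3 implies

$$E_{\mathrm{phys},\mathcal T}(\omega^{(K)})\le\|\mathcal A_{\mathcal T}(u+\theta_0\cdot\phi)-\mathbf b_{\mathcal T}\|+\sqrt\lambda\,\|\theta_0\|+C_*\beta_{\mathcal T}\,e^{-n_*}\|u\|_{Q_\rho}$$

simultaneously for all tasks $\mathcal T$, all $\lambda\in[0,1]$, all real $u\in\mathcal H_\rho$ and all $\theta_0\in\mathbb R^p$. Here $\phi=\phi(\cdot\,;\omega^{(K)})$.

*Proof.* Take $\theta$ from Theorem 1 with $n=\lfloor n_*\rfloor$. Since

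$$\sqrt\lambda\le e^{-N/2}\le e^{-3C_1(1+\nu\tau)n},$$

we have $\sqrt\lambda\|\theta\|\le e^{-n}\|u\|_{Q_\rho}$. Comparing $\theta^*$ with $\theta_0+\theta$ in Eq. (5) gives

$$E_{\mathrm{phys},\mathcal T}\le\|\mathcal A_{\mathcal T}(u+\theta_0\cdot\phi)-\mathbf b_{\mathcal T}\|+\sqrt\lambda\|\theta_0\|+(C_1\beta_{\mathcal T}+1)e^{-n}\|u\|_{Q_\rho}.$$

Finally, $e^{-n}\le e^{1-n_*}$ and $2e<6$. ∎

**Theorem 3 (Matching lower bounds).** Let $\mathcal A$ be a task operator with $\|v\|_{L^2}\le C_{\rm stab}\|\mathcal Av\|$ for all $v\in C^s(Q)$. Let $\mathcal E$ be the supremum of $E_{\mathrm{phys},\mathcal T}$ over the tasks $(\mathcal A,\mathcal Au)$ with $u$ real and $\|u\|_{Q_1}\le1$. Here $c$ may also depend on $\|\mathcal A\|$ and $C_{\rm stab}$.

(a) Any $p$ features have $\mathcal E\ge c^{-1}\exp(-cp^{1/d})$.

(b) For each large $p$, there are a network (4) with $H=1$ and an objective satisfying A1–A2 with $\nu=2d$, such that the following holds whenever $\tau\ge4\log p$. With probability tending to one as $p\to\infty$, A3 holds with $\rho=1$ and $B=B(d)$, and

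$$\mathcal E(\omega^{(K)})\ge c^{-1}\exp(-cN/\tau)\qquad\text{for all }\lambda\in[0,1].$$

One admissible operator is the transport operator $\mathcal Av=(\partial_1v,\ v|_{x_1=-1})$ with $L^2$ norms.

*Proof.* (a) The polynomials of degree at most $\lceil p^{1/d}\rceil$ in each variable form a space of dimension greater than $p$. One of them, normalized by $\|u\|_{Q_1}=1$, is orthogonal in $L^2$ to every feature. Apply (F3) and stability.

(b) **Construction.** Put $m_0=\lceil(4p)^{1/d}\rceil$ and $\delta=e^{-16c_0m_0}$. Let $\Psi$ be a vector of $4p$ orthonormal product Legendre polynomials whose degree in each variable lies in $(2m_0,3m_0]$. Take $\psi_1=(x,\delta\Psi)$, write the rows of $W_1$ as $(w_j,Z_j,b_j)$, and set

$$\mathcal L=\frac L2\sum_j\|w_j\|^2,\qquad\mathcal W=\Big\{\sum_j\|w_j\|^2<2dp\Big\}.$$

Then A1–A2 hold for any $\eta<1/L$. In terms of the initial weights, the trained pre-activations are

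$$h_j=a_j+\delta Z_j\cdot\Psi,\qquad a_j=b_j+e^{-\tau}w_j\cdot x.$$

With probability tending to one, the path lies in $\mathcal W$, all $|b_j|+\|w_j\|_1$ are at most $c\sqrt{\log p}$, and half of them are at most a constant depending on $d$. By (F4), we may also assume that the singular values of $Z$ lie in $[\sqrt p/2,4\sqrt p]$. For large $p$, (F3) gives $\|\delta Z_j\cdot\Psi\|_{Q_1}\le\delta^{3/4}$. This proves A3.

Taylor's formula gives $\theta\cdot\phi=f_0+\delta f_1+f_2$ on $Q$, where

$$f_0=p^{-1/2}\sum_j\theta_j\tanh a_j,\qquad f_1=p^{-1/2}\sum_j\theta_j\operatorname{sech}^2(a_j)\,Z_j\cdot\Psi,\qquad|f_2|\le\delta^{3/2}\|\theta\|.$$

As functions of $x_1$, both $\tanh a_j$ and $\operatorname{sech}^2a_j$ are holomorphic and bounded by $2$ on $|x_1|\le e^{\tau/2}$. Consequently, for every integer $i\ge1$:

$(\ast)$ On $Q$, each of these functions is within $4e^{-\tau i/2}$ of a function that is a polynomial of degree less than $i$ in $x_1$.

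**Large heads give large outputs.** Project $\theta\cdot\phi$ onto the span of $\Psi$. By $(\ast)$ with $i=2m_0$, the projection of $f_0$ has norm at most $4e^{-\tau m_0}\|\theta\|$. Since $|a_j-b_j|\le p^{-2}$, replacing $a_j$ by $b_j$ changes $f_1$ by at most $4p^{-3/2}\|\theta\|$ in $L^2$. The resulting function lies in the span of $\Psi$, and its norm is at least

$$\tfrac12\min_j\operatorname{sech}^2(b_j)\,\|\theta\|\ge e^{-c\sqrt{\log p}}\|\theta\|.$$

Together with the bound on $f_2$, this gives, for large $p$,

$$\|\theta\cdot\phi\|_{L^2}\ge\delta\|\theta\|/p.\tag{12}$$

**A hard task.** With $\beta=\max\{1,\|\mathcal A\|\}$, put

$$\Theta=\min\{2p/\delta,\ \beta s!/\sqrt\lambda\},\qquad m=\lceil4\tau^{-1}\log(16\Theta)\rceil.$$

For large $p$, we have $1\le m\le m_0$ and $m\le c(1+N/\tau)$. Let $u$ be the Legendre polynomial of degree $m$ in $x_1$, normalized by $\|u\|_{Q_1}=1$. Then $e^{-c_0m}\le\|u\|_{L^2}\le1$ and $\|\mathcal Au\|\le\beta s!$.

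Let $f=\theta^*\cdot\phi$ be the adapted solution. We show that $\|f-u\|_{L^2}\ge\frac12e^{-c_0m}$, and may assume $\|f-u\|_{L^2}\le1$. Eq. (12) and the inequality $\lambda\|\theta^*\|^2\le\|\mathcal Au\|^2$ give $\|\theta^*\|\le\Theta$.

Put $\bar u=u/\|u\|_{L^2}$. Apply $(\ast)$ with $i=m$ to $f_0$, and with $i=m_0$ to $f_1$. In the second case, the polynomial times $\bar u$ has degree below $2m_0$ in $x_1$, so it is orthogonal to $\Psi$. We obtain

$$|\langle f,\bar u\rangle|\le4\Theta e^{-\tau m/2}+32p^{3/2}e^{-\tau m_0/2}+2p\,\delta^{1/2}.$$

For large $p$, the first term is at most $\frac14e^{-\tau m/4}\le\frac14e^{-c_0m}$, and each of the others is at most $\frac18e^{-c_0m_0}$. Hence $\|f-u\|_{L^2}\ge\frac12e^{-c_0m}$. Stability completes the proof. ∎

**Corollary 1 (Rates for residuals and solutions).** Suppose the conclusion of Theorem 2 holds and $u_{\mathcal T}$ solves Eq. (2). If $u_{\mathcal T}\in\mathcal H_\rho$, then

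$$E_{\mathrm{phys},\mathcal T}(\omega^{(K)})\le C_*\beta_{\mathcal T}\,e^{-n_*}\|u_{\mathcal T}\|_{Q_\rho}.$$

If $u_{\mathcal T}$ is $C^{s+\sigma}$ near $Q$ for an integer $\sigma\ge1$, then, with $c$ depending also on $\sigma$,

$$E_{\mathrm{phys},\mathcal T}(\omega^{(K)})\le cC_*\beta_{\mathcal T}(1+n_*)^{-\sigma}\|u_{\mathcal T}\|_{C^{s+\sigma}(Q)}.$$

In any seminorm satisfying $|v|\le C_{\rm stab}\|\mathcal A_{\mathcal T}v\|$, the solution error is at most $C_{\rm stab}$ times these bounds.

*Proof.* For the first bound, take $\theta_0=0$ and $u=u_{\mathcal T}$.

For the second, the simultaneous Jackson theorem [20] gives, for each $m>s$, a polynomial $P$ of degree at most $m$ with

$$\|u_{\mathcal T}-P\|_{C^s(Q)}\le cm^{-\sigma}\|u_{\mathcal T}\|_{C^{s+\sigma}(Q)}.$$

By (F3), $\|P\|_{Q_\rho}\le ce^{c_0m}\|u_{\mathcal T}\|_{C^{s+\sigma}(Q)}$. Take $\theta_0=0$ and $u=P$ with $m=\lfloor n_*/(2c_0)\rfloor$. If this $m$ is at most $s$, take $u=0$ instead.

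The last assertion is stability applied to $\theta^*\cdot\phi-u_{\mathcal T}$. ∎

**Corollary 2 (No assumption on the training run).** Train a fully connected network on

$$\mathcal L=\operatorname{avg}_i\tfrac12\big(\theta_i\cdot\phi(x_i;\omega)-y_i\big)^2,$$

with arbitrary points $x_i\in Q$, labels $|y_i|\le1$ and frozen heads $\|\theta_i\|\le\sqrt p$. Fix $\epsilon,\rho_0\in(0,1)$. There is $c=c(d,H,s,\epsilon,\rho_0)$ such that the following holds for $p\ge c$, $\eta\le1/c$ and each $K$. With probability at least $1-\epsilon$,

$$E_{\mathrm{phys},\mathcal T}(\omega^{(K)})\le C_K\beta_{\mathcal T}\,e^{-N/C_K}\|u_{\mathcal T}\|_{Q_{\rho_0}},\qquad C_K=(K+\log p)^c,$$

for all $\lambda\in[0,1]$ and all tasks with a solution $u_{\mathcal T}\in\mathcal H_{\rho_0}$.

*Proof.* We may assume that $K\le\sqrt p$ and that $R=K$ is allowed in Lemma 6. Otherwise $C_K\ge p$ for large $c$, and the claim follows from $E_{\mathrm{phys},\mathcal T}\le\|\mathbf b_{\mathcal T}\|$ and Cauchy's estimate.

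Write $f_i=\theta_i\cdot\phi(x_i)$. At initialization, the entries of $\phi(x_i)$ are independent and centered given the earlier layers. Thus $\mathbb Ef_i^2\le1$ and $\mathbb E\mathcal L(\omega^{(0)})\le1$. By Markov's inequality and (F4), with probability at least $1-3\epsilon/4$ we have $\mathcal L(\omega^{(0)})<2/\epsilon$ and $\|W_l^{(0)}\|\le3\sqrt p$ for all $l$.

Let $\mathcal U$ be the convex set on which $\|W_l\|<5\sqrt p$ for all $l$. Differentiate Eq. (4) twice along a unit direction in $\omega$, and use $\|v\odot v\|\le\|v\|^2$ for the entrywise product. Induction over layers gives

$$\|\dot h_l\|,\|\ddot h_l\|\le c,\qquad\|\dot\phi_l\|,\|\ddot\phi_l\|\le c/\sqrt p\qquad\text{on }\mathcal U.$$

Hence $\|\nabla f_i\|,\|\nabla^2f_i\|\le c$ on $\mathcal U$.

Put $\mathcal W=\mathcal U\cap\{\mathcal L<2/\epsilon\}$. On $\mathcal W$ we have $\operatorname{avg}_i|f_i-y_i|\le c$. So, for a constant $L$,

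$$\|\nabla\mathcal L(\omega)-\nabla\mathcal L(\omega')\|\le L\|\omega-\omega'\|\qquad(\omega\in\mathcal W,\ \omega'\in\mathcal U),$$

and the average norms of the per-sample gradients and Hessians are at most $L$ on $\mathcal W$. For $\eta\le1/(2L)$, A1 holds, and Lemma 2 gives A2 with $\nu=10H$.

Each step from $\mathcal W$ has length at most one. By induction, the path stays in $\mathcal U$ because $K\le\sqrt p$, and the loss does not increase by the last display. Thus the path stays in $\mathcal W$ and $\|\omega^{(K)}-\omega^{(0)}\|\le K$.

Lemma 6 now gives A3 outside a further event of probability $c/p$, with $e^B/\rho\le(K+\log p)^c$. We may decrease $\rho$ so that $\rho\le\rho_0$. Since $\tau\le K$, Theorem 2 and Corollary 1 complete the proof. ∎

**Implication.** For a fixed number of stable steps and a small enough ridge parameter, Theorems 2 and 3(a) show that trained deep features attain the best exponent available to any $p$ features, up to a constant. For longer runs, the guaranteed number of correct digits falls in inverse proportion to the training time, and Theorem 3(b) shows that this loss can occur.
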